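# Solution sets of vector optimization problems and the topology of the objective space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the possible sets of efficient and generalized solutions, in the sense of Kogut, Manzo and Nechay, of vector optimization problems on compact metrizable sets. The ordering cone is closed, convex, pointed and at least two-dimensional. For the weak-∗ topology on the dual of a separable Banach space, the non-empty solution sets of $(\Lambda,\sigma\times\tau)$-lower semicontinuous problems are exactly the non-empty analytic sets. For the strong topology on a separable Banach space the answer is the same if the cone is locally compact; for every other cone they are exactly the non-empty $\Sigma^1_2$ sets. The same classes describe the generalized solutions of arbitrary problems. For bounded $L^2$-valued mappings on a set without isolated points, we find all pairs of generalized solution sets that the weak and strong topologies can produce together. We deduce lower bounds for scalarization and relaxation that hold even for smooth mappings on a Hilbert ball.

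**Key words.** Vector optimization, efficient solutions, generalized solutions, lower semicontinuity, scalarization, analytic sets, projective sets.

## 1. Introduction

The aim of this paper is to find how much can be said about the solutions of a vector optimization problem in the setting of Kogut, Manzo and Nechay [10]. There a mapping $f:X_\partial\to Y$ takes values in a Banach space with an ordering cone $\Lambda$ and a topology $\tau$. A point is efficient if its value is minimal in the $\tau$-closure of the image. It is a generalized solution if it is the limit of a sequence whose values tend to such a minimal element.

The scalar situation is well known. If $f$ is a bounded real function on a compact metric space, its generalized solutions form the compact set
$$\operatorname{Argmin}\ \mathrm{sc}^-f, \tag{1.1}$$
where $\mathrm{sc}^-f$ is the lower semicontinuous envelope. Two partial analogues are stated in [10]. Theorem 1 there asserts the existence of efficient solutions for Daniell cones under a weakened property, called $(\Lambda,\sigma\times\tau)$-lower semicontinuity. Theorem 4 there asserts, under a condition on the cone, that minimizers of relaxed weighted sums are generalized solutions. This leaves three questions. Does the solution set have any structure besides being non-empty? How strongly can it depend on $\tau$? Can a better scalarization, or a regularization such as that of [1], recover all solutions as (1.1) does?

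We answer the first question for compact metrizable $X_\partial$ and every closed convex pointed cone of dimension at least two, under the separability assumptions of Section 2. For the weak-∗ topology, the solution set is analytic although $f$ need not be measurable, and every non-empty analytic set occurs. For the strong topology the class jumps to $\Sigma^1_2$ exactly when the cone is not locally compact (Theorem 1). In particular, the usual axioms of set theory do not decide whether all such $L^2$-valued problems on $[0,1]$ have measurable solution sets.

We answer the second question for bounded $L^2$-valued mappings when $X_\partial$ has no isolated points. Apart from their classes, the only relation between the generalized solution sets for the weak and strong topologies is that the first meets the closure of the second (Theorem 2).

These effects do not come from irregular data. Non-Borel sets of generalized solutions occur for two smooth criteria on a Hilbert ball (Theorem 3). They also occur for three autonomous integral functionals with smooth integrands, and for such functionals three is the least number (Theorem 4). This leads to a negative answer to the third question for Borel relaxations and for the scalarization schemes defined in Section 5 (Theorem 5).

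The closest earlier lower bound we know is Wierzbicki's theorem [12] on the impossibility of a complete and robustly computable scalarization of efficient points. Ours involves no robustness requirement and allows the scalar problems to depend on $f$ arbitrarily. Analytic and $\Sigma^1_2$ sets were realized in other questions of Banach space theory by Becker [2] and Kaufman [6, 7], and we follow the general idea of coding them by closed sets. Recent work on weighted sums [9] shows that almost every weight selects at most one objective vector. We know of no earlier description of the solution sets of [10]. Our proofs use only the definitions of that paper.

## 2. Notation and Preliminaries

Throughout, $(X_\partial,\sigma)$ is a non-empty compact metrizable space, for example a bounded weakly closed subset of a separable reflexive space. The real Banach space $Y$ and its topology $\tau$ are of one of two types:

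- **(W)** $Y=V^*$ for a separable Banach space $V$, and $\tau$ is the weak-∗ topology;
- **(S)** $Y$ is separable, and $\tau$ is the strong topology.

The cone $\Lambda\subset Y$ is $\tau$-closed, convex and pointed, and contains two linearly independent vectors. The plane they span, with the induced order, is isomorphic to $(\mathbb R^2,\mathbb R^2_+)$. The spaces $\mathbb R^n$, $\ell^2$ and $L^2=L^2(0,1)$ carry their natural cones.

We write $y\le z$ if $z-y\in\Lambda$, and $y<z$ if moreover $y\ne z$. By $\operatorname{Min}C$ we denote the set of minimal elements of $C$. "Bounded" refers to the norm and "bounded below" to the order. The cone is *locally compact* if its intersection with the closed unit ball $B_Y$ is norm compact.

For $f:X_\partial\to Y$ put
$$C_f=\operatorname{cl}_\tau f(X_\partial),\qquad M_f=\operatorname{Min}C_f .$$
Let $L(f,x)$ be the set of all $\tau$-limits of sequences $f(x_k)$ with $x_k\to x$ in $X_\partial$.

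**Definition 1** (see [10]). The sets of *efficient* and *generalized* solutions are
$$\operatorname{Eff}_\tau(f)=f^{-1}(M_f),\qquad \operatorname{GenEff}_\tau(f)=\{x: L(f,x)\cap M_f\ne\emptyset\}.$$

**Definition 2** (see [10]). The mapping $f$ is *$(\Lambda,\sigma\times\tau)$-lower semicontinuous*, briefly $(\Lambda,\sigma\times\tau)$-lsc, if $f(x)\in M_f$ whenever $L(f,x)\cap M_f\neq\emptyset$, and $f(x)\in\operatorname{Min}\operatorname{cl}_\tau L(f,x)$ at all other points.

**Remark 1.** For such a mapping $\operatorname{Eff}_\tau(f)=\operatorname{GenEff}_\tau(f)$. In [10] the improper element $-\infty_\Lambda$ is adjoined to a cluster set without minimal elements, and $+\infty_\Lambda$ is treated similarly. This convention does not affect our results. The semicontinuous mappings we construct have efficient solutions, and near each non-efficient point their values lie in a compact set.

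**Remark 2.** If an order interval $[0,e']$ is not norm compact, then neither is $[0,e']\cap B_Y$, so $\Lambda$ is not locally compact. For a bounded interval this follows by scaling. If $y_n\in[0,e']$ and $\|y_n\|\to\infty$, a cluster point $y$ of $y_n/\|y_n\|$ would satisfy both $\|y\|=1$ and $0\le y\le0$.

Let $\mathcal N=\mathbb N^{\mathbb N}$. A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathcal N$. It is *coanalytic* if its complement is analytic, and it is $\Sigma^1_2$ if it is a continuous image of a coanalytic set. We use the standard closure properties of these classes and the following facts from [8].

- **(F1)** $\mathcal N$ is homeomorphic to the irrationals of $[0,1]$, and to the Cantor set minus any countable dense subset. Every $\Sigma^1_2$ set is a continuous image of a coanalytic subset of $\mathcal N$. Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]^2$.
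- **(F2)** Every uncountable Polish space contains a non-Borel analytic set, and a $\Sigma^1_2$ set that is neither analytic nor coanalytic. Analytic subsets of $\mathbb R$ are Lebesgue measurable. Uncountable analytic sets contain Cantor sets.
- **(F3)** (Arsenin–Kunugui) If $Z_1,Z_2$ are Polish and a Borel set in $Z_1\times Z_2$ has a $K_\sigma$ section over each point of $Z_1$, then its projection to $Z_1$ is Borel.

Here $K_\sigma$ means a countable union of compact sets.

## 3. Solution sets of $(\Lambda,\sigma\times\tau)$-lower semicontinuous problems

We begin with the upper bounds.

**Proposition 1.** *Let $f:X_\partial\to Y$ be arbitrary.*

*(a) In case (W), $\operatorname{GenEff}_\tau(f)$ is analytic.*

*(b) In case (S), $M_f$ is coanalytic and $\operatorname{GenEff}_\tau(f)$ is $\Sigma^1_2$.*

*(c) In case (S), suppose that $\Lambda$ is locally compact, or that $f$ is bounded below and all order intervals are compact. Then $M_f$ is Borel and $\operatorname{GenEff}_\tau(f)$ is analytic.*

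*Proof.* The set $C_f\setminus M_f$ is the first projection of
$$R=\{(y,z)\in C_f\times C_f: z\le y,\ z\ne y\}.$$

(a) The balls $mB_Y$ are $\tau$-compact and metrizable. Hence $R$ and its projection are $K_\sigma$, and $M_f\cap mB_Y$ is Borel in $mB_Y$. Weak-∗ convergent sequences are bounded. Therefore $\operatorname{GenEff}_\tau(f)$ is the union over $m\in\mathbb N$ of the projections of the Borel sets
$$\operatorname{cl}\big(\operatorname{gph}f\cap(X_\partial\times mB_Y)\big)\cap(X_\partial\times M_f).$$

(b) The set $R$ is Borel, so $M_f$ is coanalytic. The set $\operatorname{GenEff}_\tau(f)$ is the projection of $\operatorname{cl}(\operatorname{gph}f)\cap(X_\partial\times M_f)$.

(c) Under either assumption the sections of $R$ are $K_\sigma$. Apply (F3) and take the projection used in (b). ∎

To construct problems with prescribed solutions we use the following notion.

**Definition 3.** In case (S), a *frame* is a pair $(C,T)$, where $C\subset Y$ is closed and bounded, $T$ is a compact set of maximal elements of $C$, and the set $P=T\cap\operatorname{Min}C$ differs from $T$. We call $P$ the *trace* of the frame.

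**Example 1.** Let $Y=\mathbb R^2$, and let $(l_n,r_n)$ be the bounded gaps of the Cantor set $\mathcal C$. Put
$$T=\{(t,-t):t\in\mathcal C\},\qquad d_n=\Big(l_n,-\frac{l_n+r_n}2\Big),\qquad C=T\cup\{d_n:n\in\mathbb N\}.$$
The set $C$ is compact. The points of $T$ maximize $y_1+y_2$ on $C$, so they are maximal. For $t\in\mathcal C$ we have $d_n\le(t,-t)$ exactly when $t=l_n$. By (F1) the trace is homeomorphic to $\mathcal N$.

**Lemma 1.** *Let $(C,T)$ be a frame with trace $P\neq\emptyset$, and let $\alpha:P\to X_\partial$ be continuous. Then $A=\alpha(P)$ equals $\operatorname{Eff}_\tau(f)$ for a bounded $(\Lambda,\sigma\times\tau)$-lsc mapping $f$. If $C$ is bounded below, so is $f$.*

*Proof.* If $A=X_\partial$, take a constant. If $A\ne X_\partial$ is open, fix $x_0\in A$ and let $\delta(x)=\operatorname{dist}(x,X_\partial\setminus A)$. In a copy of $\mathbb R^2$ in $Y$ put $f(x_0)=(0,-1)$ and $f(x)=(-\delta(x),\delta(x))$ for $x\ne x_0$. The only non-minimal point of $C_f$ is $(0,0)$, and $f$ is continuous at every point outside $A$. So $f$ is as required.

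Suppose now that $A$ is not open. Choose $x_0\in A$ and distinct points $x_k\notin A$, $k\ge1$, with $x_k\to x_0$. Fix $b\in T\setminus P$ and $e\in\Lambda\setminus\{0\}$. Let $(d_k)$ run infinitely often through each point of a countable dense subset of the non-empty set $C\setminus T$. The set $T+\Lambda$ is closed, and it contains no $d_k$ because the points of $T$ are maximal. Choose $0<\varepsilon_k<1/k$ with $c_k=d_k+\varepsilon_ke\notin T+\Lambda$. Define
$$f(x)=\begin{cases}\text{any point of }\alpha^{-1}(x),&x\in A,\\ c_k,&x=x_k,\ k\ge1,\\ b,&\text{otherwise.}\end{cases}$$
Then
$$C\setminus T\subset C_f\subset C\cup\{c_k:k\ge1\}\subset C+\Lambda. \tag{3.1}$$
This gives both boundedness assertions. It also shows that the points of $P\cap C_f$ belong to $M_f$, so $A\subset\operatorname{Eff}_\tau(f)$. Each $c_k$ and each point of $T\setminus P$ lies strictly above a point of $C\setminus T$. By (3.1) none of them belongs to $M_f$.

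Let $x\notin A$. Some neighbourhood of $x$ contains no $x_k$ other than possibly $x$ itself. Hence $L(f,x)$ lies in the compact set $T\cup\{f(x)\}$, in which $f(x)$ is minimal. Suppose that $z_j\to x$ and $f(z_j)\to y\in M_f$. Then $y\in P$, so $y$ differs from $b$ and from $f(x)$. Thus $z_j\in A$ for large $j$, and
$$x=\lim z_j=\lim\alpha(f(z_j))=\alpha(y)\in A,$$
a contradiction. So $L(f,x)\cap M_f=\emptyset$. It follows that $f$ is $(\Lambda,\sigma\times\tau)$-lsc and $\operatorname{Eff}_\tau(f)=A$. ∎

The next lemma contains the main construction.

**Lemma 2.** *In case (S), suppose that $\Lambda$ is not locally compact. Let $P_0\subsetneq[0,1]$ be coanalytic. Then there is a frame $(C,T)$ whose trace is homeomorphic to $P_0$. If some order interval is not compact, $C$ can be chosen bounded below.*

*Proof.* Fix a continuous surjection $\beta:\mathcal N\to[0,1]\setminus P_0$. We construct a continuous curve $a:[0,1]\to Y$ and a closed bounded set $D\subset Y$ such that:

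1. $a(t)$ and $a(t')$ are incomparable for $t\ne t'$;
2. each $d\in D$ satisfies $d<a(t)$ for some $t$;
3. $a(t)\in D+\Lambda$ exactly when $t\in\beta(\mathcal N)$.

Put $T=a([0,1])$ and $C=T\cup D$. By 1 and 2 the points of $T$ are maximal in $C$, and by 3 the trace is $a(P_0)$.

We work in the space $Y_1=\Lambda-\Lambda$ with the norm
$$\|y\|_1=\inf\{\|y'\|+\|y''\|: y=y'-y'',\ y',y''\in\Lambda\}.$$
Since $\Lambda$ is closed, absolutely convergent series converge in $Y_1$, so $Y_1$ is a Banach space. We have $\|\cdot\|\le\|\cdot\|_1$, with equality on $\Lambda$, and $\Lambda$ is closed in $Y_1$.

*Step 1: a closed copy of $\mathcal N$ in the cone.* We adapt the classical construction of Hurewicz (see [8, Section 7]). Choose $\delta\in(0,2]$ and non-zero $u_n\in\Lambda\cap B_Y$ with $\|u_n-u_m\|\ge\delta$ for $n\ne m$. If an interval $[0,e']$ is not compact, choose them in it, using Remark 2. Let $O_1,O_2,\dots$ be any open subsets of $Y$, each containing all finite non-negative combinations of the $u_n$.

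Put $y_\emptyset=0$ and $\varepsilon_\emptyset=1$. For a finite sequence $\kappa$ of length $k$ and $n\in\mathbb N$, put $y_{\kappa n}=y_\kappa+\varepsilon_\kappa u_n$. Choose $0<\varepsilon_{\kappa n}\le\delta\varepsilon_\kappa/8$ so that the closed ball $B_{\kappa n}$ with centre $y_{\kappa n}$ and radius $2\varepsilon_{\kappa n}$ lies in $O_{k+1}$. For $w\in\mathcal N$ let $u(w)=\lim_k y_{w|k}$.

The tail $u(w)-y_{w|k}$ lies in $\Lambda$ and has norm at most $2\varepsilon_{w|k}\le2\cdot4^{-k}$. Hence $u:\mathcal N\to Y_1$ is continuous and
$$u(w)\in(\Lambda\setminus\{0\})\cap\bigcap_kO_k,\qquad\|u(w)\|\le2 .$$
If the $u_n$ lie in $[0,e']$, then also $u(w)\le2e'$. For fixed $\kappa$ the balls $B_{\kappa n}$ are at mutual distance at least $\delta\varepsilon_\kappa/2$. So, if $u(w_j)$ converges, induction shows that each coordinate of $w_j$ is eventually constant. That is,
$$u(w_j)\text{ converges in }Y\ \Longrightarrow\ w_j\text{ converges in }\mathcal N. \tag{3.2}$$

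*Step 2: $\Lambda$ has empty interior in $Y_1$.* Let $e=\sum_n2^{-n}u_n$. By Baire's theorem there is $v\in Y_1$ such that neither $v$ nor $-v$ belongs to $\bigcup_{m\in\mathbb N}(me-\Lambda)$. In particular $\pm v\notin\Lambda$. Each finite non-negative combination of the $u_n$ lies below a multiple of $e$. Hence Step 1 applies with
$$O_k=\{y\in Y: y+v/k\notin\Lambda,\ y-v/k\notin\Lambda\}.$$
By convexity of $\Lambda$,
$$u(w)+sv\in\Lambda\iff s=0. \tag{3.3}$$
Put $a(t)=tv$ and $D=\{\beta(w)v-u(w):w\in\mathcal N\}$. Properties 1 and 2 are clear, and 3 follows from (3.3).

The set $D$ is bounded. If $\beta(w_j)v-u(w_j)$ converges, pass to a subsequence along which $\beta(w_j)$ converges. By (3.2), $w_j$ converges, so the limit lies in $D$. Thus $D$ is closed. If $u(w)\le2e'$ and $v=v'-v''$ with $v',v''\in\Lambda$, then $-v''-2e'$ is a lower bound of $C$.

*Step 3: $\Lambda$ has an interior point $e$ in $Y_1$.* A point may now lie below a whole segment of a line, so we bend the curve. The Gerstewitz functional $p(y)=\inf\{r:y\le re\}$ (see [4]) is finite, sublinear and Lipschitz on $Y_1$. It satisfies $p(y+re)=p(y)+r$, and $p(y)\le0$ exactly when $y\le0$.

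Take $v\in Y_1\setminus(\Lambda\cup-\Lambda)$, scaled so that $p(v)\ge3$ and $p(-v)\ge3$. Put
$$a(t)=tv-t^2e .$$
We have $a(t)-a(t')=(t-t')(v-(t+t')e)$, and $p(\pm(v-(t+t')e))\ge1$ for $t,t'\in[0,1]$. This gives property 1.

Apply Step 1 with $O_k=Y$. As $Y_1$ is infinite-dimensional, there is $z_0\in Y_1$ at distance greater than $2$ from $\operatorname{span}\{v,e\}$. For $w\in\mathcal N$ write $z=z_0+u(w)$ and $t=\beta(w)$, and consider
$$\theta_w(s)=p(z-sv)+2ts\ \ge\ |s|-p(-z),\qquad s\in\mathbb R .$$
This function has minimizers. They satisfy $|s|\le p(z)+p(-z)$, so they are bounded uniformly in $w$. Let $D$ consist of all points
$$d=a(t)+z-sv-p(z-sv)\,e,\qquad w\in\mathcal N,\ s\in\operatorname{Argmin}\theta_w. \tag{3.4}$$
For such a point and any real $h$,
$$p\big(d-a(t+h)\big)=\theta_w(s+h)-\theta_w(s)+h^2 .$$
The right-hand side vanishes at $h=0$ and is positive otherwise. So $d\le a(t')$ exactly when $t'=\beta(w)$. Also $d\ne a(t)$, since $z\notin\operatorname{span}\{v,e\}$. This gives properties 2 and 3.

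The set $C$ is bounded in $Y_1$. Hence it is bounded in $Y$, and bounded below by a multiple of $-e$. Finally, suppose that points (3.4) converge in $Y$. Pass to a subsequence along which the bounded scalars $t$, $s$ and $p(z-sv)$ converge. Then $w$ converges by (3.2). Since $\theta_w(s)$ and $p(z-sv)$ are jointly continuous in $(w,s)$, the limit again has the form (3.4). Thus $D$ is closed. ∎

We can now give the complete description.

**Theorem 1.** *Let $\mathcal A$ be the class of analytic subsets of $X_\partial$ in case (W), and also in case (S) if $\Lambda$ is locally compact. Otherwise let $\mathcal A$ be the class of $\Sigma^1_2$ subsets. For a non-empty set $A\subset X_\partial$ the following are equivalent:*

*(i) $A\in\mathcal A$;*

*(ii) $A=\operatorname{Eff}_\tau(f)$ for a bounded $(\Lambda,\sigma\times\tau)$-lsc mapping $f:X_\partial\to Y$;*

*(iii) $A=\operatorname{GenEff}_\tau(f)$ for a bounded mapping $f:X_\partial\to Y$ that is constant outside a countable set;*

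*(iv) $A=\operatorname{GenEff}_\tau(f)$ for some mapping $f:X_\partial\to Y$.*

*If the mappings in (ii)–(iv) are also required to be bounded below, the same holds with "$\Lambda$ is locally compact" replaced by "all order intervals are compact".*

*Proof.* (i)⇒(ii). If $A$ is analytic, apply Lemma 1 to Example 1 and embed $\mathbb R^2$ in $Y$. The plane is $\tau$-closed and $\tau$ induces its usual topology, so this covers both (W) and (S). If $\mathcal A$ is the class $\Sigma^1_2$, then by (F1) the set $A$ is a continuous image of a coanalytic set of irrationals in $[0,1]$. Apply Lemmas 2 and 1.

(ii)⇒(iii). If $A=X_\partial$, take a constant. Otherwise let $b$ be a value of $f$ outside $M_f$. The closure of $\operatorname{gph}f$ lies in the product of $X_\partial$ and a ball, which is separable and metrizable. Choose a countable set $N$ such that the graph of $f|_N$ is dense in $\operatorname{gph}f$. Put $g=f$ on $N$ and $g=b$ elsewhere. Then $C_g=C_f$ and
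$$\operatorname{cl}\operatorname{gph}f\subset\operatorname{cl}\operatorname{gph}g\subset\operatorname{cl}\operatorname{gph}f\cup(X_\partial\times\{b\}).$$
By Remark 1, $\operatorname{GenEff}_\tau(g)=\operatorname{GenEff}_\tau(f)=A$.

The implication (iii)⇒(iv) is trivial, and (iv)⇒(i) is Proposition 1. The same arguments prove the last assertion, since the constructions preserve lower bounds. ∎

**Example 2.** For the standard cones Theorem 1 gives the following classes.

| Cone | Weak topology | Strong topology, $f$ bounded below | Strong topology, any $f$ |
|---|---|---|---|
| $\mathbb R^n_+$, $n\ge2$ | analytic | analytic | analytic |
| $\ell^2_+$ | analytic | analytic | $\Sigma^1_2$ |
| $L^2_+$ | analytic | $\Sigma^1_2$ | $\Sigma^1_2$ |

These cones are Daniell in both topologies. So the mappings in (ii) satisfy all hypotheses of [10, Theorem 1], and no further property of the solution set can be added to its conclusion.

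**Corollary 1.** *Consider the statement: for every bounded $(\Lambda,\sigma\times\tau)$-lsc mapping $f:[0,1]\to L^2$, the set $\operatorname{Eff}_\tau(f)$ is Lebesgue measurable. For the weak topology it is true. For the strong topology it is independent of ZFC, provided ZFC is consistent.*

*Proof.* The weak case follows from Theorem 1 and (F2). In the strong case the statement is equivalent to the measurability of all $\Sigma^1_2$ subsets of $[0,1]$. This fails under Gödel's axiom of constructibility [5, Chapter 25]. It holds under Martin's axiom with the negation of the continuum hypothesis [11]. ∎

## 4. Generalized solutions for two topologies and for smooth mappings

In Lemma 3 and Theorems 2 and 3, $Y$ is $\mathbb R^2$ or $L^2$, and $\tau$ is its weak topology $\mathrm w$ or its strong topology $\mathrm s$. Both are metrizable on bounded sets. For a non-empty set $S\subset X_\partial\times Y$ with bounded projection $E$ to $Y$, put
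$$G_\tau(S)=\{x:(x,y)\in\operatorname{cl}_{\sigma\times\tau}S\text{ for some }y\in\operatorname{Min}\operatorname{cl}_\tau E\}.$$
Thus $\operatorname{GenEff}_\tau(f)=G_\tau(\operatorname{gph}f)$ for bounded $f$.

Let $\mathbb B$ be the closed unit ball of $\ell^2$ with the weak topology, and let $\eta_k$ be the unit vectors of $\ell^2$. We call a mapping on $\mathbb B$ *smooth* if it is the restriction of a bounded Fréchet $C^\infty$ mapping on $\ell^2$ each of whose derivatives is bounded.

**Lemma 3.** *Let $X_\partial$ have no isolated points, and let $S$ be as above. Then there is a bounded mapping $f$ with $\operatorname{GenEff}_\tau(f)=G_\tau(S)$ for both $\tau=\mathrm w$ and $\tau=\mathrm s$. If $X_\partial=\mathbb B$ and $S\subset\frac12\mathbb B\times Y$, then $f$ can be chosen smooth.*

*Proof.* Let $(\xi_k,y_k)$ run infinitely often through each point of a countable $(\sigma\times\mathrm s)$-dense subset of $S$. Fix $e\in\Lambda\setminus\{0\}$, and put $b=y_1+e$ and $C=\operatorname{cl}_\tau E$. It suffices to find a bounded $f$ such that, for both topologies:

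1. $S\subset\operatorname{cl}_{\sigma\times\mathrm s}\operatorname{gph}f$;
2. if $z_j\to x$ and $f(z_j)\xrightarrow{\tau}y$, then $(x,y)\in\operatorname{cl}_{\sigma\times\tau}S$ or $y>y'$ for some $y'\in C$.

Indeed, these properties give $C\subset C_f\subset C+\Lambda$, so $M_f=\operatorname{Min}C$. They also show that the closures of $S$ and $\operatorname{gph}f$ have the same points in $X_\partial\times M_f$.

For the first assertion choose distinct $x_k$ with $\operatorname{dist}(x_k,\xi_k)\to0$. Put $f(x_k)=y_k+e/k$, and $f=b$ elsewhere. Property 1 is clear. In property 2, after passing to a subsequence, either $f(z_j)$ is constant or $z_j=x_{k_j}$ with $k_j\to\infty$. These cases give the second and first alternative, respectively.

For the second assertion let $x_k=P_k\xi_k+\frac12\eta_{k+1}$, where $P_k$ projects onto the first $k$ coordinates. Then $x_k\in\mathbb B$, $x_k-\xi_k\rightharpoonup0$, and $\|x_k-x_j\|\ge\frac12$ for $k\ne j$. Choose $\chi,\psi\in C^\infty(\mathbb R;[0,1])$ such that $\chi=1$ on $[0,\frac1{50}]$, $\chi=0$ on $[\frac1{25},\infty)$, $\psi=0$ on $[\frac1{50},\infty)$, and $\psi^{-1}(1)=\{0\}$. Put $p_k=(y_k-b)^++e$ and $q_k=(y_k-b)^-+e$, and define
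$$f(x)=b+\sum_k\Big[\chi(\|x-x_k\|^2)\,p_k-\Big(1-\frac1k\Big)\psi(\|x-x_k\|^2)\,q_k\Big].$$
The supports of the summands are uniformly separated and $p_k,q_k$ are bounded, so $f$ is smooth. Property 1 holds because $f(x_k)=y_k+q_k/k$.

We check property 2, passing to subsequences freely. If $f(z_j)\ge b$ for all $j$, then $y\ge b>y_1$. Otherwise we may assume that
$$f(z_j)=y_{k_j}+s_jq_{k_j}=b+p_{k_j}-(1-s_j)q_{k_j},\qquad s_j=1-\Big(1-\frac1{k_j}\Big)\psi(\|z_j-x_{k_j}\|^2)\to s .$$
If $s=1$, then again $y\ge b$. If $s<1$, we may assume that $y_{k_j}\xrightarrow{\tau}y'\in C$. For $\tau=\mathrm w$ this follows from boundedness. For $\tau=\mathrm s$ it follows from the identity
$$y_{k_j}-b=v_j^+-\frac{v_j^-}{1-s_j},\qquad v_j=f(z_j)-b-s_je .$$
Then $y\ge y'+se$, which settles the case $s>0$. If $s=0$, then $y=y'$, $k_j\to\infty$ and $\|z_j-x_{k_j}\|\to0$. Hence $\xi_{k_j}\rightharpoonup x$, and $(x,y)\in\operatorname{cl}_{\sigma\times\tau}S$. ∎

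**Theorem 2.** *Let $X_\partial$ have no isolated points, and let $A,B\subset X_\partial$. There is a bounded mapping $f:X_\partial\to L^2$ with*
$$\operatorname{GenEff}_{\mathrm w}(f)=A,\qquad\operatorname{GenEff}_{\mathrm s}(f)=B \tag{4.1}$$
*if and only if*
$$A\text{ is analytic},\qquad B\text{ is }\Sigma^1_2,\qquad A\cap\operatorname{cl}_\sigma B\ne\emptyset. \tag{4.2}$$

*Proof. Step 1: necessity.* The classes are given by Proposition 1. Let $C_{\mathrm s}\subset C_{\mathrm w}$ be the strong and weak closures of $f(X_\partial)$.

Every $c_0\in C_{\mathrm s}$ lies above a point of $\operatorname{Min}C_{\mathrm s}$. We recall the standard argument (compare [3]). Choose $c_{i+1}\in C_{\mathrm s}$ with $c_{i+1}\le c_i$ and
$$\int c_{i+1}<2^{-i}+\inf\Big\{\int c: c\in C_{\mathrm s},\ c\le c_i\Big\}.$$
This bounded decreasing sequence converges strongly to some $m\in C_{\mathrm s}$. If $c\in C_{\mathrm s}$ and $c\le m$, then $\int c\ge\int m$, so $c=m$.

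Let $y$ minimize the integral on the weakly compact set $C_{\mathrm w}$. Then $y\in\operatorname{Min}C_{\mathrm w}$. Choose $z_j$ with $f(z_j)\rightharpoonup y$, and $m_j\in\operatorname{Min}C_{\mathrm s}$ with $m_j\le f(z_j)$. By compactness of $X_\partial$ there are points $\zeta_j$ with $(\zeta_j,m_j)\in\operatorname{cl}_{\sigma\times\mathrm s}\operatorname{gph}f$, so $\zeta_j\in B$. Along a subsequence, $\zeta_j\to x$ and $m_j\rightharpoonup m\in C_{\mathrm w}$. Since $m\le y$, we have $m=y$. Hence $x\in A\cap\operatorname{cl}_\sigma B$.

*Step 2: sufficiency.* By Theorem 1 there are bounded mappings $g:X_\partial\to\mathbb R^2$ and $h:X_\partial\to L^2$, with $h$ bounded below, such that $\operatorname{GenEff}_{\mathrm s}(g)=A$ and $\operatorname{GenEff}_{\mathrm s}(h)=B$. After translations, $g\le(-1,-1)$ and $h\ge0$. Choose $\zeta_k\in B$ with $\zeta_k\to x_*\in A$. Choose $\xi_k$ so that the set of cluster points of $(\xi_k,g(\xi_k))$ is $\operatorname{cl}\operatorname{gph}g$.

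Using disjoint supports, embed $\mathbb R^2\times L^2\times\ell^2$ in $L^2$ as a closed sublattice. Let $S=S_1\cup S_2\cup S_3$, where
$$S_1=\{(x;\,0,h(x),0):x\in X_\partial\},$$
$$S_2=\{(\zeta_k;\,g(\xi_k),0,\eta_k):k\in\mathbb N\},\qquad S_3=\{(\xi_k;\,g(\xi_k),0,2\eta_k):k\in\mathbb N\}.$$

In the strong topology $S_2$ and $S_3$ are closed. By the last component, none of their values lies below a value of $\operatorname{cl}S_1$. So $\operatorname{cl}S_1$ contributes exactly $B$ to $G_{\mathrm s}(S)$. The set $S_2$ contributes only points of $B$, and each value of $S_3$ lies strictly above a value of $S_2$. Hence $G_{\mathrm s}(S)=B$.

In the weak topology the sequence $S_3$ has the cluster points $(x;y,0,0)$ with $(x,y)\in\operatorname{cl}\operatorname{gph}g$. The sequence $S_2$ has the cluster points $(x_*;y,0,0)$ with $y\in C_g$. The value of every other point of $\operatorname{cl}_{\sigma\times\mathrm w}S$ lies strictly above some $(y,0,0)$ with $y\in C_g$. So the minimal values form $M_g\times\{0\}\times\{0\}$, and $G_{\mathrm w}(S)=A\cup\{x_*\}=A$. Lemma 3 completes the proof. ∎

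For example, on $[0,1]$ one can have the disjoint sets $A=\{0\}$ and $B=(0,1]$, but not $A=\{0\}$ and $B=\{1\}$.

**Theorem 3.** *Every non-empty analytic subset of $\frac12\mathbb B$ is the set of generalized solutions of a smooth mapping $\mathbb B\to\mathbb R^2$. For all $A,B\subset\frac12\mathbb B$ satisfying (4.2), there is a smooth mapping $f:\mathbb B\to L^2$ satisfying (4.1).*

*Proof.* Work first on the compact space $\frac12\mathbb B$. Let $S$ be the graph of the mapping in Theorem 1(iii), or the set from Step 2 above, respectively. Then apply the second part of Lemma 3. ∎

Non-Borel solution sets also occur for ordinary integral functionals. Let $Q\subset\mathbb R^m$ be non-empty, compact and convex, and let $h:Q\to\mathbb R^n$ be continuous. With $\sigma$ the weak topology, consider
$$X_\partial=\{u\in L^2(0,1;\mathbb R^m):u(s)\in Q\text{ a.e.}\},\qquad f(u)=\int_0^1h(u(s))\,ds. \tag{4.3}$$

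**Theorem 4.** *(a) If $n=2$, the generalized solutions of (4.3) form a weakly compact set.*

*(b) Let $n=3$ and $Q=[0,1]\times[-1,1]\times[0,1]$. For every analytic set $A\subset[0,1]$ there is a $C^\infty$ integrand $h$ such that, for $x\in[0,1]$, the constant function $(x,0,0)$ is a generalized solution of (4.3) exactly when $x\in A$.*

*Proof.* Simple functions show that $C_f=\operatorname{conv}h(Q)$. This is the set of all integrals $\int h\,d\nu$ over probability measures $\nu$ on $Q$.

(a) It suffices to recall why $M_f$ is closed, since the solution set is then the projection of a compact set. Suppose that $y^j\in M_f$, $y^j\to y$, and $z<y$ with $z\in C_f$, say with $z_1<y_1$. For large $j$ we have $z_1<y^j_1$, so minimality gives $y^j_2<z_2\le y_2$. Fix such a $j$. For small $\varepsilon>0$, both coordinates of $(1-\varepsilon)z+\varepsilon y^j\in C_f$ are smaller than those of $y$. This contradicts the minimality of $y^i$ for large $i$.

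(b) By (F1) and a Peano curve, $A=\alpha(P)$ for a continuous $\alpha:[0,1]\to[0,1]$ and a $G_\delta$ set $P\subset[0,1]$. Write $[0,1]\setminus P=\bigcup_{k\ge1}F_k$ with $F_k$ compact. The set
$$Z=\{(\alpha(t),t,0):t\in[0,1]\}\cup\bigcup_{k\ge1}\{(\alpha(t),t,1/k):t\in F_k\}$$
is compact, so it is the zero set of a non-negative $\rho\in C^\infty(\mathbb R^3)$. Put
$$h(z)=\big(z_2^2,\ (1-z_2^2)^2+\rho(z_1,z_2^2,z_3),\ -z_3\big).$$
If $\nu$ is a probability measure on $Q$ and $t=\int z_2^2\,d\nu$, Jensen's inequality gives
$$\int h_2\,d\nu\ge(1-t)^2. \tag{4.4}$$
Equality holds only if $z_2^2=t$ and $(z_1,t,z_3)\in Z$ for $\nu$-almost every $z$.

Let $x=\alpha(t)$ with $t\in P$, and let $y=(t,(1-t)^2,0)$. Suppose that $\int h\,d\nu\le y$. The first two coordinates and (4.4) force $\int z_2^2\,d\nu=t$ and equality in (4.4). Since $t\in P$, we get $z_3=0$ almost everywhere, so $\int h\,d\nu=y$. The functions $u_k(s)=(x,\sqrt t\,\operatorname{sign}\sin2\pi ks,0)$ satisfy $f(u_k)=y$, and therefore $y\in M_f$. They converge weakly to $(x,0,0)$, which is thus a generalized solution.

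Conversely, let $u_k\rightharpoonup(x,0,0)$ and $f(u_k)\to y\in M_f$. A cluster point $\nu$ of the distributions of the $u_k$ has barycentre $(x,0,0)$ and satisfies $\int h\,d\nu=y$. Thus $y_3=0$. With $t=y_1$, inequality (4.4) gives $h(\alpha(t),\sqrt t,0)\le y$. By minimality, equality holds in (4.4). Hence $z_1=\alpha(t)$ almost everywhere, and $x=\alpha(t)$. If $t$ belonged to some $F_k$, we would have $h(\alpha(t),\sqrt t,1/k)<y$. So $t\in P$ and $x\in A$. ∎

## 5. Lower bounds for scalarization and relaxation

Formula (1.1) may be extended to vector problems in two ways: through a family of scalar problems, or through one relaxed vector problem. For the first we allow a wide class of methods.

**Definition 4.** A *scalarization scheme* is a Borel function $\Phi:\Pi\times X_\partial\to\mathbb R\cup\{+\infty\}$, where $\Pi$ is a Polish space and each $\Phi(\pi,\cdot)$ is lower $\sigma$-semicontinuous. Its *output* is
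$$\operatorname{Sol}\Phi=\bigcup_{\pi\in\Pi}\operatorname{Argmin}\Phi(\pi,\cdot).$$
The scheme is *tame* if, for each $x$, the parameters for which $x$ is a minimizer form a $K_\sigma$ set. Nothing is assumed about how $\Phi$ is obtained from $f$.

**Example 3.** Let $f:X_\partial\to\mathbb R^n$ be bounded, let $\Pi$ be a $K_\sigma$ Polish space, and let $\varphi:\Pi\times X_\partial\times\mathbb R^n\to\mathbb R$ be continuous. Let $\Phi(\pi,\cdot)$ be the lower semicontinuous envelope of $x\mapsto\varphi(\pi,x,f(x))$. Then $\Phi$ is continuous in $\pi$, uniformly in $x$. So it is jointly lower semicontinuous, and the parameter sets in Definition 4 are closed. Hence $\Phi$ is a tame scheme.

For bounded $\mathbb R^n$-valued mappings this covers the relaxed weighted sums of [10, Theorem 4]. It also covers the relaxed Chebyshev, augmented Chebyshev and quadratic scalarizations with varying weights and reference points.

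**Proposition 2.** *The output of a scalarization scheme is analytic. The output of a tame scheme is Borel.*

*Proof.* Let $\mu(\pi)=\min\Phi(\pi,\cdot)$. The set $\{\mu\le r\}$ is the projection to $\Pi$ of the Borel set $\{\Phi\le r\}$, whose sections are compact. By (F3), $\mu$ is Borel. The output is the projection to $X_\partial$ of the Borel set $\{(\pi,x):\Phi(\pi,x)=\mu(\pi)\}$, so it is analytic. For a tame scheme, apply (F3) to this projection too. ∎

**Theorem 5.** *(a) There is a smooth mapping $f:\mathbb B\to\mathbb R^2$ with two properties. Every tame scheme whose output consists of generalized solutions misses a Cantor set of them. No Borel mapping $g:\mathbb B\to\mathbb R^n$, $n\ge2$, satisfies $\operatorname{Eff}_{\mathrm s}(g)=\operatorname{GenEff}_{\mathrm s}(f)$. The same holds for a problem (4.3) with three criteria and a $C^\infty$ integrand.*

*(b) There is a smooth mapping $f:\mathbb B\to L^2$ such that $\operatorname{GenEff}_{\mathrm s}(f)$ is not the output of any scalarization scheme. Nor is it the set of efficient solutions of any Borel mapping into a space of type (S).*

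*Proof.* (a) By (F2) and Theorem 3 or Theorem 4, choose $f$ so that $A=\operatorname{GenEff}_{\mathrm s}(f)$ is not Borel. By Proposition 1, $A$ is analytic. If $\Phi$ is tame and $\operatorname{Sol}\Phi\subset A$, then $A\setminus\operatorname{Sol}\Phi$ is analytic and not Borel, by Proposition 2. It is therefore uncountable and contains a Cantor set. For a Borel mapping $g$ into $\mathbb R^n$, the set $\operatorname{Eff}_{\mathrm s}(g)=g^{-1}(M_g)$ is Borel by Proposition 1(c).

(b) Choose a $\Sigma^1_2$ set $B\subset\frac12\mathbb B$ that is neither analytic nor coanalytic, and let $A$ consist of one point of $B$. Theorem 3 gives a smooth $f$ with $\operatorname{GenEff}_{\mathrm s}(f)=B$. Outputs of schemes are analytic by Proposition 2. Efficient sets of Borel mappings are coanalytic by Proposition 1(b). ∎

**Remark 3.** Tameness cannot be omitted in (a). If $A=\alpha(\mathcal N)$ with $\alpha$ continuous, then $A$ is the output of the scheme $\Phi(\pi,x)=\operatorname{dist}(x,\alpha(\pi))$. Together with Theorem 1 and Proposition 2, this locates the boundary exactly. On an uncountable $X_\partial$, every non-empty set of generalized solutions is the output of some scheme if and only if (W) holds or $\Lambda$ is locally compact.
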